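# On the Choice of Saturation Functions in Stochastic Model Predictive Control with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard input bounds can be enforced in stochastic predictive control by passing each past noise entry through a bounded function and bounding the $\ell_1$ norm of the gains. We determine how much the choice of this function matters, and how much is gained by using several. The plant is linear with a possible constant offset, the cost is quadratic, and the noise entries are i.i.d. and symmetric with finite variance. We compare the cost saved over zero input with that saved by the best feasible policy that is additive in the noise entries, and take the worst ratio over all plants.

For one zero-mean function we find this ratio exactly. For Gaussian noise the best such function is a clipped linear one and attains about $0.7576$, while no family of zero-mean functions, even an infinite one, reaches $0.7678$. For Gaussian noise and $k$ arbitrary bounded functions fixed in advance, the smallest loss is of order $1/\ln^2k$. It is of order $1/k^2$ if the exact input constraint replaces the $\ell_1$ bound. These limits persist for the closed-loop average cost, even if the problem is solved anew at every step. The guarantees carry over to Schur stable plants as the horizon tends to infinity.

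## I. Introduction

Predictive control of stochastic systems requires optimization over feedback policies, and this is usually tractable only within a parametrized class. Affine disturbance feedback [3], [4] gives a convex problem, but it cannot use unbounded noise without violating hard input bounds.

Hokayem, Chatterjee and Lygeros [1] resolved this by applying a bounded zero-mean function to each noise entry. They obtained a quadratic program with an $\ell_1$ constraint on the gains. For Schur stable plants they proved bounded variance under both Model Predictive Control (MPC) and Rolling Horizon Control (RHC). They left the choice of the function open and proposed passing to vector spaces of functions. That step was taken in [2], again with an $\ell_1$ constraint, both with and without the zero-mean assumption.

This raises three questions. (i) What does a given saturation function guarantee, and which one is best? (ii) How far can the guarantee be improved with more functions? (iii) Do the answers survive in closed loop, where MPC never applies the gains that it computes?

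Later work has treated marginally stable plants [5] and saturation of the input itself [6]. Richer policy classes appear in nonlinear $Q$-design [7] and in lifted decision rules [8], which include piecewise linear functions with exact constraints. Approximation ratios of affine policies are known in robust linear optimization [9]. Closed-loop performance estimates for stochastic MPC are given in [10]–[12], and the small-noise loss of nominal MPC is studied in [13]. We know of no earlier result that gives the worst-case loss due to the saturation functions.

Our answer to (i) is a formula in the two moments that already appear in the program of [1]. For (ii) and Gaussian noise, the best guaranteed fractions of the attainable saving are as follows.

| Functions per noise entry | Constraint | Best guarantee |
|---|---|---|
| one, zero mean | $\ell_1$ | $\approx0.7576$ |
| any number, zero mean | $\ell_1$ | $<0.7678$ |
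| $k$, arbitrary | $\ell_1$ | $1-\Theta(1/\ln^2k)$ |
| $k$, arbitrary | exact | $1-\Theta(1/k^2)$ |

The benchmark is the best feasible policy that is additive in the noise entries. For one function we also give the exact ratio against all causal policies. Under the assumptions of [1], then, lifting to a vector space gains at most about one percentage point in the worst case. For (iii), we construct plants on which the last three limits hold under MPC at every horizon $N\ge2$.

Some ingredients are classical. One term of our formula is the squared correlation familiar from Bussgang's analysis of memoryless distortion [14]. Clipping is known to be optimal for a related signal-to-distortion criterion [15]. Our approximation operator is of Durrmeyer type [16].

Section II fixes the setting. Sections III and IV treat one and several functions, and Section V treats the closed loop. Numerical values and conclusions follow in Sections VI and VII.

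### Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\operatorname{sat}(s)=\max\{-1,\min\{s,1\}\}$. Functions of a random variable $\xi$ are viewed as elements of $L^2$, and $\mathcal B$ is the set of those bounded by $1$ in absolute value. A function $f$ is *centered* if $\mathbb Ef(\xi)=0$.

## II. Problem Statement

Consider the plant
$$x_{t+1}=Ax_t+Bu_t+Fw_t+r,\qquad \|u_t\|_\infty\le1, \tag{1}$$
where $w_t\in\mathbb R^q$. The state is measured and $F$ has full column rank, so past noise is known. The entries of $w_0,w_1,\dots$, listed as $\xi_1,\xi_2,\dots$, are independent copies of a symmetric random variable $\xi$ with $\mathbb E\xi^2=1$.

For weights $Q,R>0$ and horizon $N$, the cost is
$$J_N(\bar u)=\mathbb E\sum_{t=0}^{N-1}\bigl(x_{t+1}^\top Qx_{t+1}+u_t^\top Ru_t\bigr).$$
Here $\bar u$ and $\bar w$ denote the stacked inputs and noise. Substituting (1) shows that the *saving* of a policy has the form
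$$J_N(0)-J_N(\bar u)=\mathbb E\bigl[2(b+\Gamma\bar w)^\top\bar u-\bar u^\top M\bar u\bigr], \tag{2}$$
where $M>0$ and $b$ is linear in $(x_0,r)$.

A *response set* is a closed convex set $\mathcal C\subseteq\mathcal B$ with $\mathcal C=-\mathcal C$ and $1\in\mathcal C$. It defines a policy class $\Pi(\mathcal C)$: each entry of $u_t$ is a convex combination of $\pm1$ and of variables $f(\xi_j)$, where $f\in\mathcal C$ and $\xi_j$ is an entry of $w_0,\dots,w_{t-1}$. For a *dictionary* $\Phi\subseteq\mathcal B$, three response sets are of interest.

- The set $\mathcal H(\Phi)=\overline{\operatorname{conv}}\{\pm1,\pm\varphi:\varphi\in\Phi\}$ gives, for finite $\Phi$, the scalar inputs
$$d+\sum_{j,\varphi}G_{j\varphi}\,\varphi(\xi_j),\qquad |d|+\sum_{j,\varphi}|G_{j\varphi}|\le1. \tag{3}$$
For one centered function this is the program of [1], with $U_{\max}=\phi_{\max}=1$. For several it is the element-wise case of [2, Theorem 3.2].
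- For finite $\Phi$, the set $\mathcal E(\Phi)=\mathcal B\cap\operatorname{span}(1,\Phi)$ gives the same expressions, subject only to the input bound itself.
- The set $\mathcal B$ gives all feasible *additive* inputs $d+\sum_jf_j(\xi_j)$.

To verify the last two descriptions, shift each $f_j$ by a constant so that its essential supremum $\alpha_j$ is minus its essential infimum. By independence, the input bound then reads $|d|+\sum_j\alpha_j\le1$.

In [1] the functions act on the entries of $Fw_t$. In every plant constructed below, $F$ consists of columns of the identity, so the two conventions agree. For correlated Gaussian noise, our guarantees concern the policy that whitens the noise first.

The class $\Pi(\mathcal C)$ is convex and weakly compact in $L^2$. Hence (2) has a unique maximizer in it. We denote the maximum by $S_N(\mathcal C)$.

**Definition 1.** The *efficiency* $\eta(\mathcal C)$ is the infimum of $S_N(\mathcal C)/S_N(\mathcal B)$ over all plants, weights, horizons and initial states with $S_N(\mathcal B)>0$. The infimum restricted to $x_0=r=0$ is $\eta_0(\mathcal C)$. For $\mathcal C=\mathcal H(\{\varphi\})$ we write $\eta(\varphi)$ and $\eta_0(\varphi)$.

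## III. Efficiency of a Single Saturation Function

All our examples come from *two-stage problems*. In such a problem $a\in[-1,1]$ is chosen, then $w\in\mathbb R^q$ is observed, and then a vector $v$ with $\|v\|_\infty\le1$ is chosen. With $y=(a,v)$ and $H>0$, the gain is
$$g(y,w)=2(b+\Gamma w)^\top y-y^\top Hy.$$
Let $\Sigma(\mathcal C)$ be the largest expected gain over $\Pi(\mathcal C)$. When no first stage is mentioned, $a$ is an idle variable that is only penalized.

**Lemma 2.** For every two-stage problem there are weights $Q,R>0$ and a plant with $A^2=0$, input $u_t=(a_t,v_t)$ and $O(q+\dim y)$ states, whose cost is, up to a term independent of the inputs,
$$\mathbb E\Bigl[c(x_0,v_0)-\sum_{t=0}^{N-2}g(a_t,v_{t+1},w_t)+2\delta a_{N-1}^2\Bigr]. \tag{4}$$
Here $\delta>0$, $c(0,\cdot)$ is a positive definite form, and along trajectories $c(x_t,v)=-g(a_{t-1},v,w_{t-1})$ for $t\ge1$. From $x_0=0$ we have $S_N(\mathcal C)=(N-1)\Sigma(\mathcal C)$. If $b=0$, one can take $r=0$.

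*Proof.* Let $x=(x^{(1)},x^{(2)})$ evolve by
$$x^{(1)}_{t+1}=(1,w_t,a_t),\qquad x^{(2)}_{t+1}=(x^{(1)}_t,v_t).$$
The constant $1$ is supplied by $r$, and is replaced by $0$ if $b=0$. Thus $x^{(2)}_{t+2}=(\omega,y)$ with $\omega=(1,w_t)$ and $y=(a_t,v_{t+1})$.

Choose $\delta>0$ with $H>2\delta I$. Give $u$ and $x^{(1)}$ the weight $\delta I$, and give $x^{(2)}=(\omega,y)$ the quadratic form
$$\kappa|\omega|^2-2y^\top[\,b\ \ \Gamma\,]\,\omega+y^\top Hy-2\delta a^2-\delta|v|^2,$$
which is positive definite for large $\kappa$. Collecting the terms that contain each pair $(a_t,v_{t+1})$ gives (4).

Replacing such a pair by its conditional expectation given $w_t$ produces a two-stage policy in $\Pi(\mathcal C)$. By Jensen's inequality this does not lower the expected gain. So each pair contributes at most $\Sigma(\mathcal C)$, and this value is attained. ∎

**Proposition 3.** Let $\varphi\in\mathcal B$ be centered, and put $\lambda_1=\mathbb E\varphi(\xi)^2$ and $\lambda_2=\mathbb E[\xi\varphi(\xi)]$. If $\lambda_2>0$, then
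$$\eta(\varphi)=\min\Bigl\{\frac{\lambda_2}{\mathbb E|\lambda_2+\xi|},\ \frac{\lambda_2^2}{\lambda_1}\Bigr\},\qquad \eta_0(\varphi)=\min\Bigl\{\frac{\lambda_2}{\mathbb E|\xi|},\ \frac{\lambda_2^2}{\lambda_1}\Bigr\}. \tag{5}$$
Suppose instead that the benchmark is the best of all feasible causal policies, and that the infimum is over problems with $q(N-1)\le p$. Then (5) holds with $\xi$ replaced by $\xi_1+\dots+\xi_p$ in $\mathbb E|\lambda_2+\xi|$ and $\mathbb E|\xi|$.

*Proof.* Put $\zeta=\xi$ for the additive benchmark and $\zeta=\xi_1+\dots+\xi_p$ for the causal one. Put $\beta=\lambda_2$ for $\eta$ and $\beta=0$ for $\eta_0$. The claimed value is
$$\rho=\min\{\lambda_2/\mathbb E|\beta+\zeta|,\ \lambda_2^2/\lambda_1\},$$
and $\rho\le1$ by the Cauchy–Schwarz inequality.

Let $\bar u$ be the optimal benchmark policy, and set $d=\mathbb E\bar u$ and $h_j=\mathbb E[\xi_j\bar u]$. Define
$$\bar u'=\rho d+\frac{\rho}{\lambda_2}\sum_jh_j\varphi(\xi_j).$$
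This policy is causal, since an entry of $h_j$ vanishes if the corresponding input does not see $\xi_j$.

We first check (3), which requires that every entry $u$ of $\bar u$ satisfy
$$\lambda_2|\mathbb Eu|+\sum_j|\mathbb E\xi_ju|\le\lambda_2/\rho. \tag{6}$$
If $x_0=r=0$, then (2) is invariant under $\bar u(\bar w)\mapsto-\bar u(-\bar w)$, and uniqueness gives $d=0$. In every case, therefore, the left side of (6) equals the seminorm $\beta|\mathbb Eu|+\sum_j|\mathbb E\xi_ju|$.

For the causal benchmark this seminorm is $\mathbb E[(\pm\beta\pm\xi_1\pm\dots\pm\xi_p)u]$ for suitable signs. By symmetry it is at most $\mathbb E|\beta+\zeta|$. The same argument bounds it by $\mathbb E|\beta+\xi|$ when $u$ depends on one noise entry, and convexity extends this bound to additive $u$. This proves (6).

Next, $\mathbb E\bar u'=\rho d$ and $\mathbb E[\xi_j\bar u']=\rho h_j$. So the linear term of (2) is multiplied by $\rho$. For the quadratic term, Bessel's inequality for the orthonormal family $1,\xi_1,\xi_2,\dots$ gives
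$$\mathbb E\,\bar u'^\top M\bar u'=\rho^2d^\top Md+\frac{\rho^2\lambda_1}{\lambda_2^2}\sum_jh_j^\top Mh_j\le\rho\,\mathbb E\,\bar u^\top M\bar u.$$
Hence $\bar u'$ saves at least $\rho$ times as much as $\bar u$.

For the converse we apply Lemma 2 with $N=2$ and scalar $v$ to two problems, and let $\varepsilon\to0$.

For $g=2(\beta+\zeta)v-\varepsilon v^2$, every policy (3) gains at most $2\lambda_2$. The policy $v=\operatorname{sgn}(\beta+\zeta)$ gains at least $2\mathbb E|\beta+\zeta|-\varepsilon$.

For $g=2\varepsilon\xi v-v^2$, every policy (3) gains at most
$$\max_G\,(2\varepsilon\lambda_2G-\lambda_1G^2)=\varepsilon^2\lambda_2^2/\lambda_1.$$
The policy $v=\varepsilon\xi1_{\{|\varepsilon\xi|\le1\}}$ gains $\varepsilon^2(1-o(1))$. ∎

Changing the sign of $\varphi$ covers $\lambda_2<0$. If $\lambda_2=0$, the last example shows that the efficiency is zero.

**Remark 4.** For Gaussian noise, the first example with $\beta=0$ limits every additive policy to the fraction $\mathbb E|\xi|/\mathbb E|\zeta|=p^{-1/2}$ of the causal optimum. No choice of element-wise functions removes this loss. The additive benchmark isolates the loss that this choice can affect.

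**Proposition 5.** Let $\xi$ be Gaussian. Among centered $\varphi\in\mathcal B$, each of $\eta$ and $\eta_0$ is maximized by $\operatorname{sat}(s/c)$, where $c$ is the unique level at which the two terms of the corresponding minimum in (5) agree.

*Proof.* As $c$ increases from $0$ to $\infty$, the moment $\lambda_2$ of $\operatorname{sat}(s/c)$ decreases continuously from $\mathbb E|\xi|$ to $0$. Here $c=0$ stands for the sign function, which is the only function with $\lambda_2=\mathbb E|\xi|$.

Given any other $\varphi$ with $\lambda_2>0$, choose $c>0$ with the same $\lambda_2$. Since $\operatorname{sat}(s/c)$ minimizes $y^2-2sy/c$ over $|y|\le1$, its $\lambda_1$ is no larger than that of $\varphi$. It thus suffices to optimize over $c$.

By symmetry, $\mathbb E|\lambda_2+\xi|=\mathbb E\max\{\lambda_2,|\xi|\}$. So the first term of each minimum decreases strictly to $0$ as $c$ grows.

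For the second term, put $I=\mathbb E[\xi^2;|\xi|\le c]$, $m=\mathbb E[|\xi|;|\xi|>c]$ and $p_c=\mathbb P(|\xi|>c)$. Then $c\lambda_2=I+cm$ and $c^2\lambda_1=I+c^2p_c$, with derivatives $m$ and $2cp_c$. The derivative of $\lambda_2^2/\lambda_1$ therefore has the sign of $I(m-cp_c)>0$.

At $c=0$ the second term is $2/\pi$, and the first terms are $0.767\ldots$ and $1$. Each pair crosses exactly once, and the minimum is largest there. ∎

### A. Examples

**Example 6.** For Gaussian $\xi$,
$$\mathbb E|\lambda+\xi|=\lambda\operatorname{erf}(\lambda/\sqrt2)+\sqrt{2/\pi}\,e^{-\lambda^2/2}.$$
For $\varphi(s)=\operatorname{sat}(s/c)$, with $e_c=\operatorname{erf}(c/\sqrt2)=\mathbb P(|\xi|\le c)$,
$$\lambda_1=1-e_c+\frac{e_c-c\sqrt{2/\pi}\,e^{-c^2/2}}{c^2},\qquad \lambda_2=\frac{e_c}{c}.$$
For the sigmoid $\varphi(s)=s/\sqrt{1+s^2}$ used in [1],
$$\lambda_1=1-\sqrt{\pi e/2}\,\operatorname{erfc}(1/\sqrt2),\qquad \lambda_2=\frac{e^{1/4}\bigl(K_1(\tfrac14)-K_0(\tfrac14)\bigr)}{2\sqrt{2\pi}},$$
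where $K_0,K_1$ are modified Bessel functions of the second kind.

## IV. Efficiency of Several Functions

Throughout this section $\xi$ is Gaussian.

### A. Limits on Every Dictionary

A *linear test* is a two-stage problem with scalar noise, a linear payoff $\mathbb E[(b+\Gamma\xi)^\top y]$, and the requirement that $y$ lie almost surely in a subspace $Y$. Let $\nu(\mathcal C)$ be its optimal value over $\Pi(\mathcal C)$. We approximate it by the gain
$$g_\varepsilon(y,\xi)=2(b+\Gamma\xi)^\top y-\varepsilon|y|^2-\varepsilon^{-1}\operatorname{dist}(y,Y)^2,$$
whose optimal value is denoted by $\Sigma_\varepsilon(\mathcal C)$.

**Lemma 7.** Let $y_\varepsilon\in\Pi(\mathcal C)$ satisfy $\mathbb Eg_\varepsilon(y_\varepsilon,\xi)\ge0$. Every sequence $\varepsilon\to0$ has a subsequence along which $y_\varepsilon$ converges weakly to some $y\in\Pi(\mathcal C)$ with values in $Y$, and
$$\limsup\mathbb Eg_\varepsilon(y_\varepsilon,\xi)\le2\,\mathbb E[(b+\Gamma\xi)^\top y].$$
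Moreover $\Sigma_\varepsilon(\mathcal C)\to2\nu(\mathcal C)$, and weak limits of maximizers are optimal for the test.

*Proof.* The linear term is bounded, so $\mathbb E\operatorname{dist}(y_\varepsilon,Y)^2=O(\varepsilon)$. Weak compactness gives the limit $y$, and dropping the two penalties gives the inequality. An optimal policy for the test shows that $\Sigma_\varepsilon(\mathcal C)\ge2\nu(\mathcal C)-O(\varepsilon)$. Applying the first assertion to the maximizers, whose expected gains are nonnegative, completes the proof. ∎

By Lemmas 2 and 7, every linear test with $\nu(\mathcal B)>0$ gives $\eta(\mathcal C)\le\nu(\mathcal C)/\nu(\mathcal B)$.

**Proposition 8.**

(i) Let $\mathcal C=\mathcal H(\Phi)$, where $\Phi$ is a dictionary of centered functions of any cardinality. If $\lambda>0$ and $|\mathbb E\xi\varphi(\xi)|\le\lambda$ for all $\varphi\in\Phi$, then
$$\eta(\mathcal C)\le\lambda/\mathbb E|\lambda+\xi|.$$
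One can always take $\lambda=\sqrt{2/\pi}$, which gives $\eta(\mathcal C)<0.7678$.

(ii) If $\mathcal C=\mathcal H(\Phi)$ with $|\Phi|\le k$, then $\eta(\mathcal C)\le1-1/(80L^2)$ for $L=1+\lfloor32\ln(2k+2)\rfloor$.

(iii) If $\mathcal C=\mathcal E(\Phi)$ with $|\Phi|\le k$, the same bound holds for $L=16(k+1)$.

The plants used have scalar noise. They have $O(1)$ states and inputs in (i), and $O(L)$ in (ii) and (iii).

*Proof.* (i) The inequality
$$\lambda|\mathbb Ef|+|\mathbb E\xi f|\le\lambda \tag{7}$$
holds for $f=\pm1$ and $f=\pm\varphi$, and hence on $\mathcal C$. The scalar test with payoff $\mathbb E[(\lambda+\xi)y]$ therefore has $\nu(\mathcal C)\le\lambda$, while $\nu(\mathcal B)=\mathbb E|\lambda+\xi|$.

(ii), (iii) We find a sign pattern that $\mathcal C$ cannot follow, and then a test that forces one input to follow it.

Let $I_l=((l-1)/L,\,l/L)$ for $1\le l\le L$. Let $\omega(s)$ be the distance from $s$ to $\{0,1/L,\dots,1\}$, so that $\int_{I_l}\omega=1/(4L^2)$. For $f\in\mathcal B$ put
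$$m_l(f)=4L^2\int_{I_l}\omega(s)f(s)\,ds\in[-1,1].$$
We claim that some $\sigma\in\{\pm1\}^L$ satisfies
$$\sum_l\sigma_lm_l(f)\le L/4\qquad\text{for all }f\in\mathcal C. \tag{8}$$
Draw $\sigma$ uniformly at random.

In case (ii), Hoeffding's inequality [17] gives $\mathbb P(|\sum_l\sigma_lm_l(f)|>L/4)\le2e^{-L/32}$ for each $f\in\Phi\cup\{1\}$. Since $(2k+2)e^{-L/32}<1$, some $\sigma$ avoids all these events. Convexity gives (8).

In case (iii), the vectors $(m_l(f))_l$ lie in a subspace of dimension at most $k+1$. The projection of $\sigma$ onto this subspace has expected squared norm at most $k+1$. For some $\sigma$, the Cauchy–Schwarz inequality therefore bounds the sum in (8) by $\sqrt{(k+1)L}=L/4$.

Fix such a $\sigma$ and set $\sigma_0=\sigma_{L+1}=0$. Consider the test with second-stage variables $y_0,\dots,y_L,y_*$, whose payoff and subspace are
$$\mathbb E\sum_{l=0}^L(\xi-l/L)\,y_l,\qquad Y=\Bigl\{y_*=\sum_{l=0}^L\frac{\sigma_{l+1}-\sigma_l}{2}\,y_l\Bigr\}.$$
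The choice $\hat y_l=\operatorname{sgn}(\xi-l/L)$ gives $\hat y_*=\sigma_l$ on $I_l$ and $\hat y_*=0$ outside $[0,1]$. It is thus feasible and optimal, and
$$\nu(\mathcal B)=\sum_{l=0}^L\mathbb E|\xi-l/L|\le\sqrt2\,(L+1)\le2L.$$

The coefficients defining $Y$ are at most $1$ in absolute value, and the Gaussian density exceeds $1/5$ on $[0,1]$. So any feasible $y$ falls short of $\nu(\mathcal B)$ by
$$\mathbb E\sum_{l=0}^L|\xi-l/L|\,|y_l-\hat y_l|\ \ge\ \mathbb E\bigl[\omega(\xi)|y_*-\hat y_*|\bigr]\ \ge\ \frac1{20L^2}\sum_{l=1}^L\bigl(1-\sigma_lm_l(y_*)\bigr).$$
If $y_*\in2\mathcal C$, the right side is at least $1/(40L)$ by (8). Consequently
$$\nu(\mathcal C)\le\nu(2\mathcal C\cap\mathcal B)\le\Bigl(1-\frac1{80L^2}\Bigr)\nu(\mathcal B). \tag{9}$$
This proves (ii) and (iii). The factor $2$ will be needed in Section V. ∎

In particular, (i) applies to every bounded orthogonal system in $L^2$ that contains the constant, since its other members are centered. Under (3), even a complete system of this kind does not recover the optimum.

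### B. Dictionaries That Attain the Rates

**Lemma 9.** Let $\rho\in[0,1]$. Suppose that a linear map $W:L^2\to L^2$ satisfies $W\mathcal B\subseteq\mathcal C$, $W1=\rho$, and, for all $f$,
$$\mathbb EWf=\rho\,\mathbb Ef,\qquad \mathbb E[\xi Wf]=\rho\,\mathbb E[\xi f],\qquad \mathbb E(Wf)^2\le\rho\,\mathbb Ef^2.$$
Then $\eta(\mathcal C)\ge\rho$.

*Proof.* Write $\bar u\in\Pi(\mathcal B)$ as $d+\sum_jf_j(\xi_j)$ with centered vector-valued $f_j$. Put $\bar u'=\rho d+\sum_j(Wf_j)(\xi_j)$, with $W$ acting entry by entry. Since $W1=\rho$, this amounts to applying $W$ to each function in the convex combinations that define $\bar u$. So $\bar u'\in\Pi(\mathcal C)$.

The linear term of (2) is multiplied by $\rho$. The variables $(Wf_j)(\xi_j)$ are independent and centered, so the quadratic term is
$$\rho^2d^\top Md+\sum_j\mathbb E|W(M^{1/2}f_j)|^2\le\rho\,\mathbb E\,\bar u^\top M\bar u.\qquad∎$$

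**Proposition 10.** For $k\ge2$, with absolute implied constants,
$$1-\sup_{|\Phi|\le k}\eta(\mathcal H(\Phi))=\Theta\Bigl(\frac1{\ln^2k}\Bigr),\qquad 1-\sup_{|\Phi|\le k}\eta(\mathcal E(\Phi))=\Theta\Bigl(\frac1{k^2}\Bigr).$$

*Proof.* Proposition 8 bounds both losses from below. It remains to construct dictionaries for large $k$.

Let $L\ge4$ be even, and take the knots $t_l=l/(L-|l|)$ for $|l|\le L-1$. Let $\psi_l$ be the continuous piecewise linear function that equals $1$ at $t_l$, vanishes at the other knots, and is constant beyond the extreme knots. Define
$$Pf=\sum_l\frac{\mathbb E[f\psi_l]}{\mathbb E\psi_l}\,\psi_l.$$
This operator is self-adjoint, preserves positivity and fixes $1$. It is therefore a contraction in $L^\infty$ and, by Jensen's inequality, in $L^2$.

We claim that
$$\epsilon_L:=\|\xi-P\xi\|_{L^2}=O(L^{-2}). \tag{10}$$
Write $P\xi=\sum_l\bar t_l\psi_l$ and $\tau_l=1+|t_l|=L/(L-|l|)$. Adjacent knots satisfy
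$$t_{l+1}-t_l=\tau_l\tau_{l+1}/L,\qquad \tfrac12\le\tau_{l+1}/\tau_l\le2.$$

Let $|l|\le L-2$. The support of $\psi_l$ has length $D\le4\tau_l^2/L$, and the lengths of its two sides differ by at most $\tau_lD/L$. Thus the mean of the triangular density proportional to $\psi_l$ is within $\frac43\tau_l^3/L^2$ of $t_l$.

Now reweight this density by $e^{-\theta s^2/2}$ and let $\theta$ increase from $0$ to $1$. The mean ends at $\bar t_l$, and its derivative in $\theta$ is $-\operatorname{Cov}(s,s^2/2)$. Since $|s|\le2\tau_l$ on the support, this derivative is at most $2\tau_lD^2/4$ in absolute value. Hence $|\bar t_l-t_l|\le10\tau_l^5/L^2$.

For $|s|\le t_{L-2}$, only these indices contribute. We have $s=\sum_lt_l\psi_l(s)$, and $\tau_l\le2(1+|s|)$ whenever $\psi_l(s)>0$. It follows that
$$|s-(P\xi)(s)|\le320\,(1+|s|)^5/L^2.$$
For $|s|>t_{L-2}$ we have $1+|s|>L/2$. Also $|\bar t_l|\le L$ for all $l$, because $\mathbb E[\xi\mid\xi>L-1]\le L$. The error is then at most $|s|+L\le12(1+|s|)^3/L^2$. Integration proves (10).

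Let $\chi=\operatorname{sat}/\mathbb E[\xi\operatorname{sat}\xi]$. This function is centered, is bounded by $2$, and lies in the span of the $\psi_l$ because $t_{\pm L/2}=\pm1$. Put
$$\rho=(1+2\epsilon_L)^{-2},\qquad Wf=\rho\bigl(Pf+\mathbb E[(\xi-P\xi)f]\,\chi\bigr).$$
The three equalities required in Lemma 9 follow from $P1=1$, self-adjointness, $\mathbb E\chi=0$ and $\mathbb E\xi\chi=1$. The norm of $W$ in both $L^2$ and $L^\infty$ is at most $\rho(1+2\epsilon_L)=\sqrt\rho$. Lemma 9 therefore gives $\eta(\mathcal C_L)\ge1-O(L^{-2})$ for
$$\mathcal C_L=\Bigl\{\sum_lG_l\psi_l:\ |G_l|\le1\Bigr\}.$$
Finally, $\mathcal C_L=\mathcal E(\Phi)$ for the $2L-1$ functions $\psi_l$, and $\mathcal C_L=\mathcal H(\Phi)$ for the $2^{2L-1}$ functions $\sum_l\pm\psi_l$. ∎

**Remark 11.** The class $\Pi(\mathcal C_L)$ is described by $|d|+\sum_j\max_l|G_{jl}|\le1$ for each scalar input. It gives a quadratic program whose size is polynomial in $L$. Guaranteeing a loss of at most $\epsilon$ thus takes $\Theta(\epsilon^{-1/2})$ functions with the exact constraint, and $\exp\Theta(\epsilon^{-1/2})$ with (3).

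## V. Closed-Loop Analysis

In this section $A$ is Schur stable and the closed loop starts at $x_0=0$. The noise is as in Section II unless stated otherwise. Let $V_N(x)$ be the minimum of $J_N$ over $\Pi(\mathcal C)$ from the state $x$, and let $h(x)=1+|x|^2$. The letter $K$ denotes constants that depend only on the plant and the weights.

**Lemma 12.** For all $x$ and $N\ge1$, we have $|V_N(x)-V_N(0)|\le Kh(x)$ and
$$V_{N+1}(x)\le\Bigl(1+\frac1N\Bigr)V_N(x)+Kh(x)\frac{\ln(N+1)}N. \tag{11}$$

*Proof.* Put $z_t=(x_{t+1},u_t)$, and let $\|z_t\|^2$ be the expected stage cost. This defines a Hilbert norm. By stability, $\|z_t\|^2\le Kh(x)$ under every feasible policy. Under a common policy, the states started at $x$ and at $0$ differ by $A^tx$. This gives the first bound.

For (11) we blend the optimal policy with a delayed copy of itself. Let $z_0,\dots,z_{N-1}$ be optimal from $x$. Let $\tilde z_1,\dots,\tilde z_N$ result from the same policy started at $\tilde x_1=x$ and driven by $w_1,w_2,\dots$. Then $\|\tilde z_t\|=\|z_{t-1}\|$. With $\alpha_t=t/N$, put
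$$u'_t=(1-\alpha_t)u_t+\alpha_t\tilde u_t,\qquad0\le t\le N,$$
omitting terms of weight zero. This policy lies in $\Pi(\mathcal C)$. Its state is $x'_{t+1}=(1-\alpha_t)x_{t+1}+\alpha_t\tilde x_{t+1}+e_t$, where
$$e_0=0,\qquad e_t=A\bigl(e_{t-1}+(x_t-\tilde x_t)/N\bigr).$$

Let $\Delta_t=\|z_t-\tilde z_t\|$ for $1\le t\le N-1$, and write $h=h(x)$. Stability gives
$$\sum_{t=0}^N\|e_t\|_{L^2}\le\frac KN\Bigl(\sqrt h+\sum_{t=1}^{N-1}\Delta_t\Bigr).$$
Expanding the squared norm of a convex combination gives
$$\|z'_t\|^2\le(1-\alpha_t)\|z_t\|^2+\alpha_t\|z_{t-1}\|^2-\alpha_t(1-\alpha_t)\Delta_t^2+K\sqrt h\,\|e_t\|_{L^2}.$$
The first two terms sum to $(1+1/N)V_N(x)$. The others sum to at most
$$\frac{Kh}N+\sum_{t=1}^{N-1}\Bigl(\frac{K\sqrt h\,\Delta_t}N-\frac{t(N-t)\Delta_t^2}{N^2}\Bigr)\le\frac{Kh}N+\sum_{t=1}^{N-1}\frac{K^2h}{4t(N-t)}.$$
This proves (11). ∎

By (11), the positive increments of the nonnegative sequence $V_N(0)/N$ are summable, so it converges. The expected stage cost under zero input converges to some $\ell^0$. Hence the best additive saving per step,
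$$s^\star=\lim_{N\to\infty}S_N(\mathcal B)/N,$$
exists. For a controller that optimizes over $\Pi(\mathcal C)$ with horizon $N$, we write $s_N^{\rm MPC}$ or $s_N^{\rm RHC}$ for $\ell^0$ minus the upper limit of its time-averaged expected cost.

### A. MPC Case

Here the problem is solved at every step, and only the first input is applied.

**Proposition 13.**

(a) For every response set and every Schur stable plant,
$$\liminf_{N\to\infty}s_N^{\rm MPC}\ge\eta(\mathcal C)\,s^\star.$$
If $r=0$, then $\eta$ can be replaced by $\eta_0$.

(b) Let $\xi$ be Gaussian and let $\mathcal C$ be as in Proposition 8. In case (i), let $\beta$ be any number above $\lambda/\mathbb E|\lambda+\xi|$. In cases (ii) and (iii), let $\beta=1-1/(400L^2)$. There are weights and a plant with $A^2=0$, scalar noise and $s^\star>0$ such that
$$s_N^{\rm MPC}\le\beta s^\star\qquad\text{for every }N\ge2.$$

*Proof.* (a) We use the usual telescoping argument, as in [10]. Fixing $w_0$ in a policy of $\Pi(\mathcal C)$ leaves a policy of the same class for the remaining steps. With $\ell_t$ the closed-loop stage cost, this gives
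$$\mathbb EV_N(x_t)\ge\mathbb E\ell_t+\mathbb EV_{N-1}(x_{t+1}).$$
Lemma 12 and the bound $\mathbb Eh(x_t)\le K$ now yield
$$\mathbb E\ell_t\le\mathbb EV_N(x_t)-\mathbb EV_N(x_{t+1})+\frac{V_{N-1}(0)}{N-1}+K\frac{\ln N}N.$$
Averaging over $t$ gives $s_N^{\rm MPC}\ge S_{N-1}(\mathcal C)/(N-1)-o(1)$. The claim follows from Definition 1.

(b) We add a first-stage action that earns a sure gain but uses up the input range. The controller will take it because it underestimates the value of reacting later.

Take the test from the proof of Proposition 8, with second-stage vector $y$, subspace $Y$ and $\nu^\star=\nu(\mathcal B)$. For $0<\gamma<\nu^\star$, form a new test with variables $(a,v^+,v^-)$ and subspace
$$\{(a,\ a\mathbf 1+y,\ a\mathbf 1-y):a\in\mathbb R,\ y\in Y\}.$$
Its payoff is $\gamma a$ plus the old payoff of $y=(v^+-v^-)/2$.

The input bounds read $|a|+|y_i|\le1$. For a given $a$, the best payoff over $\Pi(\mathcal B)$ is therefore
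$$\gamma a+(1-|a|)\nu^\star. \tag{12}$$
Its maximum is $\nu^\star$. Within $\Pi(\mathcal C)$, the choice $a=1$, $y=0$ earns $\gamma$. No optimal policy has $a<0$, since reversing the sign of $a$ while keeping $y$ preserves feasibility.

In case (i), choose $\gamma$ with $\lambda<\gamma<\min\{\beta,1\}\nu^\star$. Applying (7) to $a+y$ and to $a-y$ gives
$$\lambda|\mathbb Ey|+|\mathbb E\xi y|\le\lambda(1-|a|).$$
So every optimal policy in $\Pi(\mathcal C)$ has $a=1$, where (12) equals $\gamma<\beta\nu^\star$.

In cases (ii) and (iii), choose $\gamma=(1-1/(160L^2))\nu^\star$. The entries of $y$ lie in $\mathcal C$. If $0\le a\le1/2$, those of $y/(1-a)$ lie in $2\mathcal C\cap\mathcal B$, and (9) makes the payoff less than $\gamma$. So every optimal policy has $a>1/2$, where (12) is at most $(1-1/(320L^2))\nu^\star<\beta\nu^\star$.

Now realize the gain $g_\varepsilon$ of the new test by Lemma 2. Then $s^\star=\Sigma_\varepsilon(\mathcal B)$, which tends to $2\nu^\star$.

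The cost (4) and the constraints separate over the pairs $(a_t,v_{t+1})$. For every $N\ge2$ and every state, MPC therefore applies the first-stage value $a_\varepsilon$ of the two-stage maximizer over $\Pi(\mathcal C)$. One step later it applies the best $v$ for the observed noise. Thus
$$s_N^{\rm MPC}=\mathbb E\max_{\|v\|_\infty\le1}g_\varepsilon(a_\varepsilon,v,\xi)\ \ge\ \Sigma_\varepsilon(\mathcal C)\ \ge\ 0, \tag{13}$$
independently of $N$.

By Lemma 7, every limit point $a$ of $a_\varepsilon$ is the first stage of an optimal policy in $\Pi(\mathcal C)$ for the new test. Apply the lemma again, in the class $\Pi(\mathcal B)$, to the policies realized in (13). Along a subsequence with $a_\varepsilon\to a$, the upper limit of $s_N^{\rm MPC}$ is at most twice (12), which is less than $2\beta\nu^\star$. A sufficiently small $\varepsilon$ in this subsequence gives the required plant. ∎

For a single centered function, take $\lambda=\lambda_2$ in (b). For Gaussian noise it follows that $\eta(\varphi)$ is the best possible constant in (a) whenever the first term in (5) attains the minimum. This includes the optimal function of Proposition 5.

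### B. RHC Case

Here the whole $N$-step policy is applied before the problem is solved again.

**Proposition 14.** Proposition 13(a) also holds for RHC. For a single centered function, its constants $\eta(\varphi)$ and $\eta_0(\varphi)$ are best possible. On the plants of Proposition 13(b),
$$s_N^{\rm RHC}\le\Bigl(\beta+\frac{1-\beta}N\Bigr)s^\star\qquad\text{for every }N\ge2.$$

*Proof.* By Lemma 12, each block has expected cost $\mathbb EV_N(x_{jN})\le V_N(0)+K$. Hence $s_N^{\rm RHC}\ge S_N(\mathcal C)/N-o(1)$, which proves the first assertion.

On a plant from Lemma 2, each block contains $N-1$ complete pairs $(a_t,v_{t+1})$, and each of them gains at most $\Sigma(\mathcal C)$. The pair that straddles two blocks has $a_t=0$, with $v_{t+1}$ a function of $w_t$. For scalar noise it gains at most $\Sigma(\mathcal B)=s^\star$. Therefore
$$s_N^{\rm RHC}\le\frac{N-1}N\,\Sigma(\mathcal C)+\frac1N\,s^\star.$$
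The two examples in Proposition 3 now give the second assertion. The third follows because $\Sigma_\varepsilon(\mathcal C)\le\beta s^\star$ by (13). ∎

## VI. Numerical Example

The table evaluates (5) for standard Gaussian noise using Example 6. Values are rounded to three decimals.

| $\varphi(s)$ | $\lambda_1$ | $\lambda_2$ | $\eta$ | $\eta_0$ |
|---|---|---|---|---|
| $\operatorname{sgn}s$ | 1.000 | 0.798 | 0.637 | 0.637 |
| $s/\sqrt{1+s^2}$ | 0.344 | 0.565 | 0.613 | 0.708 |
| $\operatorname{sat}s$ | 0.516 | 0.683 | 0.699 | 0.856 |
| $\operatorname{sat}(s/0.888)$ | 0.562 | 0.704 | 0.713 | **0.883** |
| $\operatorname{sat}(s/0.379)$ | 0.801 | 0.779 | **0.758** | 0.758 |

The second and third rows are the functions proposed in [1]. The last two are the maximizers of Proposition 5, with rounded levels. For instance, the two terms defining $\eta$ are $(0.7576,\,0.7574)$ at $c=0.378$ and $(0.7575,\,0.7580)$ at $c=0.380$, which locates the crossing. In the last four rows, $\eta$ is also the exact long-horizon constant for MPC.

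## VII. Conclusions

We found the exact worst-case efficiency of the policy of [1] for every centered saturation function. For Gaussian noise, clipping at about $0.38$ standard deviations is optimal, and further centered functions add at most about one percentage point. Dropping the zero-mean assumption allows the efficiency to approach one, but only at the rate $1/\ln^2k$. Replacing the $\ell_1$ constraint by the exact one improves the rate to $1/k^2$. For Schur stable plants and long horizons, the same conclusions hold under MPC and RHC.

These statements concern the fraction of the attainable saving, not the ratio of total costs. The limits on dictionaries use a nonzero offset $r$ and weights that may be badly conditioned. The sharp rates for $x_0=r=0$ remain open, as does the exact MPC constant when the second term of (5) is the smaller one.
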